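\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\fa}{\mathfrak a}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}

\title[Poisson edge scaling limit]{Poisson edge scaling limit of discrete 1d random Schr\"odinger operators with vanishing i.i.d.\ potentials of finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H_n$ be the operator
\[
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\sigma n^{-\alpha}\fa(\ell)\psi_\ell
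\]
on $\{1,\dots,n\}$ with Dirichlet boundary conditions, where $\sigma>0$ and the $\fa(\ell)$ are i.i.d.\ with mean $0$ and variance $1$. Han identified the edge scaling limit at $\alpha=\frac32$ and conjectured a Poisson limit for smaller $\alpha$. We prove that for every $0<\alpha<\frac32$ and every such law, the largest eigenvalues, unfolded by the integrated density of states, converge to a Poisson process.

In the same setting we determine when the limit is universal without unfolding. The top eigenvalue has a Gumbel limit under some affine normalization if and only if $\Pp(\fa>x)=o(x^{-3/\alpha}(\log x)^{1/\alpha})$. It has the standard Gumbel limit under the explicit normalization of the white noise model if and only if, in addition, $\E[\fa^2;\fa<-x]=o(1/\log x)$. For right tails at the threshold we obtain a truncated Fr\'echet limit.
\end{abstract}

\maketitle

\section{Introduction}

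We study the largest eigenvalues $\lambda^n_1\ge\lambda^n_2\ge\cdots$ of the random Schr\"odinger operator
\begin{equation}\label{model}
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\eps_n\fa(\ell)\psi_\ell,\quad \ell=1,\dots,n,\qquad \psi_0=\psi_{n+1}=0 .
\end{equation}
The coupling $\eps_n>0$ tends to zero, the main case being $\eps_n=\sigma n^{-\alpha}$ with fixed $\sigma,\alpha>0$. The following hypothesis is in force throughout.

\begin{Assumption}\label{ass}
The $\fa(\ell)$ are independent copies of a random variable $\fa$ whose law does not depend on $n$, with $\E\fa=0$ and $\E\fa^2=1$.
\end{Assumption}

For a fixed coupling and a law with a bounded density, Minami \cite{Min} proved Poisson statistics for the eigenvalues near a given energy. Han \cite{Han26} recently proved this, after unfolding, for all bounded nondegenerate laws at energies in the interior of the spectrum. Poisson limits for the extreme eigenvalues at fixed coupling were obtained for certain classes of laws by Germinet and Klopp \cite{GK} and by Biskup and K\"onig \cite{BK}. For vanishing coupling, Kritchevski, Valk\'o and Vir\'ag \cite{KVV} found the bulk limit at the critical exponent $\alpha=\frac12$.

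At the edge the critical exponent is $\alpha=\frac32$. For this value, and under stronger moment assumptions, Han \cite{Han} showed that the numbers $n^2(2-\lambda_j^n)$ converge to the Dirichlet eigenvalues of $-\frac{d^2}{dx^2}+\sigma b'_x$ on $[0,1]$, where $b$ is a Brownian motion. He conjectured that the edge limit is Poisson for $\alpha<\frac32$. In that range the system contains $n\eps_n^{2/3}\to\infty$ blocks of the critical length $\eps_n^{-2/3}$. The top eigenvalues come from the most atypical blocks, about which a limit theorem for one block gives no information.

We prove the conjecture for i.i.d.\ potentials in the whole range $0<\alpha<\frac32$, with no hypothesis beyond Assumption \ref{ass}. We then find the exact conditions on the law of $\fa$ under which the location and scale of the top eigenvalues are universal as well.

\subsection{Poisson edge scaling limit}

For a finite interval $I$ of integers, let $H_I$ be the Dirichlet operator on $I$ with potential $\eps\fa(\ell)$, and let $N_I(E)$ be the number of its eigenvalues in $(E,\infty)$. The integrated density of states, counted from the top, is
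\[
\cN_\eps(E)=\lim_{m\to\infty}\frac1m\E N_{[1,m]}(E).
\]
It is classical that for i.i.d.\ potentials this limit exists for every $E$, and that $\cN_\eps$ is continuous and nonincreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$ \cite{DS,PF}. We write $\Gamma_1<\Gamma_2<\cdots$ for the points of a Poisson process of intensity one on $(0,\infty)$, and $\Rightarrow$ for convergence in law.

\begin{theorem}\label{thmP}
Let Assumption \ref{ass} hold, and suppose that $\eps_n\to0$ and $n^{3/2}\eps_n\to\infty$. Then for every $k$,
\[
\big(n\cN_{\eps_n}(\lambda_1^n),\dots,n\cN_{\eps_n}(\lambda_k^n)\big)\Rightarrow(\Gamma_1,\dots,\Gamma_k).
\]
\end{theorem}

The law of $\fa$ may be discrete and its tails may be irregular. The coupling may vanish arbitrarily slowly, or be arbitrarily close to the critical scale of \cite{Han}.

\subsection{Sharp conditions for Gumbel fluctuations}

Now let $\eps_n=\sigma n^{-\alpha}$ with $0<\alpha<\frac32$. Put $L_n=n\eps_n^{2/3}$ and
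\begin{equation}\label{consts}
A_n=\log L_n+\frac13\log\log L_n+\log\frac{3^{1/3}}{2\pi},\qquad
\kappa_n=\frac12(3\eps_n^2A_n)^{1/3},\qquad s_n=\frac{\eps_n^2}{4\kappa_n}.
\end{equation}
Thus $\kappa_n^2\asymp n^{-4\alpha/3}(\log n)^{2/3}$ and $s_n\asymp n^{-4\alpha/3}(\log n)^{-1/3}$. Define
\[
U(x)=x^{3/\alpha}(\log x)^{-1/\alpha}\,\Pp(\fa>x),\qquad x\ge e,
\]
and consider one condition on each tail:
\begin{align}
&\lim_{x\to\infty}U(x)=0,\tag{R}\label{R}\\
&\lim_{x\to\infty}(\log x)\,\E[\fa^2;\fa<-x]=0.\tag{L}\label{L}
\end{align}
By the standard Gumbel law we mean the law of $-\log\Gamma_1$.

\begin{theorem}\label{thmG}
Let Assumption \ref{ass} hold and $\eps_n=\sigma n^{-\alpha}$ with $0<\alpha<\frac32$. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{R} holds.
\item[(b)] There are $c_n\in\R$ such that $\big((\lambda_j^n-c_n)/s_n\big)_{j\le k}\Rightarrow(-\log\Gamma_j)_{j\le k}$ for every $k$.
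\item[(c)] There are $c_n'\in\R$ and $s_n'>0$ such that $(\lambda_1^n-c_n')/s_n'$ converges to the standard Gumbel law.
\item[(d)] There are $e_n>0$ such that $(\lambda_1^n-2)/e_n\to1$ in probability.
\end{enumerate}
In this case $c_n-2\sim\kappa_n^2$.
\end{theorem}

The left tail plays no role in Theorem \ref{thmG}, but it can move the centering $c_n$.

\begin{theorem}\label{thmU}
In the setting of Theorem \ref{thmG}, the variable $(\lambda_1^n-2-\kappa_n^2)/s_n$ converges to the standard Gumbel law if and only if both \eqref{R} and \eqref{L} hold. In this case (b) holds with $c_n=2+\kappa_n^2$.
\end{theorem}

Both conditions hold if $\E|\fa|^{3/\alpha}<\infty$, and so for every i.i.d.\ potential allowed in \cite{Han}.

The constants \eqref{consts} are, after rescaling, those of the white noise Schr\"odinger operator on an interval of length $L_n$. For that operator McKean \cite{McK} proved the Gumbel law for the ground state, Texier \cite{Tex} studied the subsequent levels, and Dumaz and Labb\'e \cite{DL} proved the Poisson limit together with localization. Chakraborty and Luh \cite{CL} recently transferred these results to band random graphs by coupling the degrees to white noise. A similar coupling should apply to \eqref{model} when $\fa$ has enough moments. Our theorems include laws for which the white noise model gives the wrong answer, so we work directly on the lattice.

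Condition \eqref{R} plays the role of the condition $x^4\Pp(|\fa|>x)\to0$ of Lee and Yin \cite{LY} for Wigner matrices. Condition \eqref{L} resembles Einmahl's condition in the Darling--Erd\H os theorem \cite{Ein}.

\subsection{Critical tails and the density of states}

For $u\ge0$ write $u_*=u\,\big(\frac{\alpha\sigma}{9-6\alpha}\big)^{1/\alpha}$.

\begin{theorem}\label{thmC}
In the setting of Theorem \ref{thmG}, suppose that $U(x)\to u\in(0,\infty)$. Then for every $k$,
\[
\Big(\frac{\lambda_j^n-2}{\kappa_n^2}\Big)_{j\le k}\Rightarrow\Big(\max\big\{1,(u_*/\Gamma_j)^{2\alpha/3}\big\}\Big)_{j\le k}.
\]
\end{theorem}

Han \cite{HanDev} showed that power tails of index $1/\alpha$ create eigenvalues at a distance of order one from $2$. By the theorems above, single sites take over the edge already at index $3/\alpha$.

The limit laws in Theorems \ref{thmG}--\ref{thmC} come from an asymptotic formula for $\cN_{\eps_n}$. With $y_\pm=\max(\pm y,0)$, define the effective variance
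\begin{equation}\label{vdef}
v(\theta)=\E\fa_+^2+\frac2{\theta^2}\E\big[e^{-\theta\fa_-}-1+\theta\fa_-\big]\quad(\theta>0),\qquad v(0)=1 .
\end{equation}
Let $\Theta$ be the inverse of $\theta\mapsto\theta v(\theta)$ in a right neighbourhood of $0$ (see Section \ref{sec:test}), and put
\begin{equation}\label{Sdef}
S_n(\kappa)=\frac\kappa{\eps_n}\int_{-1}^1\Theta\Big(\frac{2\kappa^2}{\eps_n}(1-x^2)\Big)dx .
\end{equation}

\begin{proposition}\label{propIDS}
In the setting of Theorem \ref{thmG}, suppose that $U(x)\to u\in[0,\infty)$. If $\kappa=\kappa(n)$ satisfies $\kappa/\kappa_n\to t\in(0,\infty)$, then
\[
n\cN_{\eps_n}(2\cosh\kappa)=(1+o(1))\frac{n\kappa}{\pi}e^{-S_n(\kappa)}+u_*t^{-3/\alpha}+o(1).
\]
\end{proposition}

Replacing $v$ by $1$ gives the exponent $8\kappa^3/(3\eps_n^2)$. The first term is then the tail of the white noise density of states of Frisch and Lloyd \cite{FL} and Halperin \cite{Hal}. For earlier weak disorder expansions near a band edge of the lattice model, see Derrida and Gardner \cite{DG} and Sadel and Schulz-Baldes \cite{SSB}.

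The results for the edge $-2$ follow by replacing $\fa$ with $-\fa$ and $\psi_\ell$ with $(-1)^\ell\psi_\ell$. We do not study eigenvectors, or potentials that are not identically distributed.

\section{Proof sketch}

This section is informal. At the energy $E=2\cosh\kappa$ we use the Riccati transform, as do \cite{FL,McK,DL} in the continuum. It gives a Markov chain whose explosions count the eigenvalues above $E$. For small $\kappa$ the chain resembles the diffusion
\[
dx=(1-x^2)\,dt+R^{-1}db_t,\qquad R^2\approx\kappa^3/\eps_n^2,
\]
sampled at time step $\kappa$. To explode, it must go from the stable point $1$ past the unstable point $-1$.

At the top of the spectrum $R\to\infty$, so at a given site the chain is unlikely to be far below $1$. By a Schur complement formula, deleting a given site is then unlikely to change the eigenvalue count. We can therefore cut $[1,n]$ into a large fixed number of independent pieces, and a renewal bound shows that a piece rarely carries two eigenvalues. This proves Theorem \ref{thmP} without a Wegner or Minami estimate. A subdivision into a fixed number of pieces is also used, at fixed coupling, in \cite{Han26}.

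Proposition \ref{propIDS} is a formula of Kramers type \cite{Kra} for the mean explosion time. The chain can cross by many small steps, which gives the first term. It can also cross by one jump of size $2$, as in exit problems with heavy-tailed noise \cite{IP}. Such a jump needs a value $\fa(\ell)$ above roughly $2\kappa_n/\eps_n\asymp(n^\alpha\log n)^{1/3}$, and \eqref{R} says that there is no such value among $n$ samples.

A crossing by small steps tilts the law of $\fa$ exponentially, with a parameter of order $\theta_n=\kappa_n^2/\eps_n$. Values below $-1/\theta_n$ then no longer contribute to the variance. The exponent is of order $\log n$, so this loss is invisible exactly when \eqref{L} holds. To make this rigorous we turn a WKB ansatz, of the kind used formally for jump processes in \cite{KMST}, into a subsolution and a supersolution.

\section{The Riccati transform}

Constants $c,C>0$ may depend on the law of $\fa$, and on $\alpha,\sigma$ where these appear. In place of a third moment we use the random variable $\fa^*$ whose law is defined by
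\begin{equation}\label{star}
\E g(\fa^*)=2\,\E\Big[\fa^2\int_0^1(1-s)g(s\fa)\,ds\Big].
\end{equation}
By Taylor's formula, $\E g(\fa)=g(0)+\frac12\E g''(\fa^*)$ for every $g\in C^2$ with $g''$ bounded.

\subsection{Counting eigenvalues}

Fix $\eps>0$. Call $E$ \emph{regular} if almost surely it is not an eigenvalue of any $H_I$. All but countably many energies are regular. For regular $E=2\cosh\kappa$ with $\kappa>0$, put
\[
h=\tanh\kappa,\qquad \eta=\frac{\eps}{\sinh\kappa},\qquad R=\frac{\sqrt h}{\eta},\qquad f(x)=\frac{x+h}{1+hx}.
\]
The ratios $r_k=\det(E-H_{[1,k]})/\det(E-H_{[1,k-1]})$ satisfy $r_k=E-\eps\fa(k)-1/r_{k-1}$, with $r_0=\infty$. By Sylvester's law of inertia, $N_{[1,m]}(E)=\#\{k\le m:r_k<0\}$. Write $r_k=\cosh\kappa+x_k\sinh\kappa$. Then $1/r_k=\cosh\kappa-f(x_k)\sinh\kappa$, and hence
\begin{equation}\label{chain}
w_k:=f(x_k),\qquad x_{k+1}=w_k-\eta\fa(k+1).
\end{equation}
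We regard \eqref{chain} as a Markov chain on $\R\cup\{\infty\}$, where $\infty$ exceeds every real number, $f(\infty)=1/h$ and $f(-1/h)=\infty$. It starts at $x_0=\infty$ unless we say otherwise. Note that
\begin{equation}\label{fixed}
f(x)-1=\frac{1-h}{1+hx}(x-1),\qquad f(x)+1=\frac{1+h}{1+hx}(x+1).
\end{equation}

The chain \emph{explodes} at time $k$ if $r_k<0$, that is, if $x_k<-1/h$. Let $\tau$ be the first explosion time. Since $f$ is increasing on $(-1/h,\infty]$, two chains started there and driven by the same noise stay ordered until the lower one explodes.

\begin{lemma}\label{count}
Let $E>2$ be regular and write $N_I=N_I(E)$.
\begin{enumerate}
\item For $1\le k\le m$, with $\tilde w$ the chain driven by $\fa(m),\fa(m-1),\dots$,
\[
N_{[1,m]}=N_{[1,k-1]}+N_{[k+1,m]}+1\{w_{k-1}+\tilde w_{m-k}<\eta\fa(k)\}.
\]
\item $\Pp(N_{[1,m]}\ge j)\le\Pp(N_{[1,m]}\ge1)^j$ for all $j\ge1$.
\item $(\E\tau+1)^{-1}\le\cN_\eps(E)\le(\E\tau)^{-1}$.
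\end{enumerate}
\end{lemma}

\begin{proof}
The Schur complement of $E-H_{[1,m]}$ at the site $k$ is
\[
E-\eps\fa(k)-\frac1{r_{k-1}}-\frac1{\tilde r_{m-k}}=\big(w_{k-1}+\tilde w_{m-k}-\eta\fa(k)\big)\sinh\kappa .
\]
Additivity of inertia gives (1).

If the chain explodes at time $k$, then $w_k>1/h=f(\infty)$. So it does not explode again before the chain restarted from $\infty$ at time $k$ does. Conditionally on the past, each gap between explosions therefore dominates $\tau$ stochastically. This gives (2) and, by the elementary renewal theorem, the upper bound in (3).

For the lower bound, take the interval $[1,\tau]$, skip one site, and repeat. Each interval so obtained carries an eigenvalue above $E$. The direct sum of their operators is a principal submatrix, so Cauchy interlacing and the renewal theorem finish the proof.
\end{proof}

\subsection{Relaxation to the stable point}

Set $m_0=\lceil(\log R)^2/h\rceil$. The next proposition is proved in Appendix \ref{app}.

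\begin{proposition}\label{relax}
Consider the chain \eqref{chain} along any sequence of parameters $h\in(0,1)$ and $\eta>0$ with $R\to\infty$.
\begin{enumerate}
\item If $x_0=\infty$, then $\sup_{k\ge0}\Pp(w_k<1/2)\to0$.
\item Uniformly in $x_0$ and $k\ge2m_0$, we have $w_k\to1$ in probability.
\item If also $h\to0$, then $R(w_k-1)$ converges in law to a centered Gaussian of variance $1/4$, uniformly in $x_0$ and $k\ge2m_0$.
\end{enumerate}
\end{proposition}

\section{Proof of the Poisson edge scaling limit}

In this section we prove Theorem \ref{thmP}. From now on we write $\eps=\eps_n$ and $\cN=\cN_{\eps_n}$. Since $\cN$ is continuous, for each $t>0$ we can choose regular energies $E_n(t)$ with $n\cN(E_n(t))\to t$.

\begin{lemma}\label{large}
For every $t>0$ we have $(E_n(t)-2)/\eps^{4/3}\to\infty$. In particular $R\to\infty$ at these energies.
\end{lemma}

\begin{proof}
Let $m=\lfloor\eps^{-2/3}\rfloor$ and $\varphi_\ell=\sqrt{2/(m+1)}\sin(\pi\ell/(m+1))$. Then $\varphi$ is a unit vector, and
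\[
\langle\varphi,H_{[1,m]}\varphi\rangle-2=2\cos\frac\pi{m+1}-2+\eps\sum_{\ell=1}^m\varphi_\ell^2\fa(\ell).
\]
After division by $\eps^{4/3}$, this converges by Lindeberg's theorem to a Gaussian of mean $-\pi^2$ and variance $3/2$. Hence for each $M>0$ we have $\Pp(N_{[1,m]}(2+M\eps^{4/3})\ge1)\ge c_M>0$ for large $n$. Interlacing, applied to blocks of length $m$ separated by single sites, gives
\[
n\cN(2+M\eps^{4/3})\ge c_M\,n/(m+1)\to\infty .
\]
This proves the first claim. The second follows from $R^2\ge c\min(\kappa^3,1)/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmP}]
Consider the energy $E=E_n(t)$. Since $\eta\le1/R$, Proposition \ref{relax}(1) shows that the event in Lemma \ref{count}(1) has probability at most
\[
\delta_n:=2\sup_k\Pp(w_k<1/2)+\Pp(\eta\fa>1)\to0 .
\]
So the numbers $\mu(m)=\E N_{[1,m-1]}(E)$ satisfy $0\le\mu(m+m')-\mu(m)-\mu(m')\le\delta_n$. It follows that $0\le\mu(jm)/j-\mu(m)\le\delta_n$. Letting $j\to\infty$, we get
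\begin{equation}\label{mean}
0\le m\cN(E)-\E N_{[1,m-1]}(E)\le\delta_n\qquad\text{for all }m\ge1 .
\end{equation}

Fix $0=t_0<t_1<\dots<t_d=t$ and an integer $J\ge4t$. Delete $J-1$ sites from $[1,n]$ so as to leave intervals $I_1,\dots,I_J$ of length $n/J+O(1)$. By repeated use of Lemma \ref{count}(1), with probability tending to one,
\[
N_{[1,n]}(E_n(t_i))=\sum_{j=1}^JN_{I_j}(E_n(t_i))\qquad\text{for }i=1,\dots,d.
\]
Let $X_{j,i}$ be the number of eigenvalues of $H_{I_j}$ in $(E_n(t_i),E_n(t_{i-1})]$, where $E_n(0)=\infty$, and let $X_j=\sum_iX_{j,i}$. The vectors $(X_{j,i})_i$ are independent for different $j$, and $\E X_{j,i}\to(t_i-t_{i-1})/J$ by \eqref{mean}. By Lemma \ref{count}(2), $\Pp(X_j\ge l)\le(2t/J)^l$ for large $n$ and all $l$. Hence $\E[X_j;X_j\ge2]\le Ct^2/J^2$. For $y_1,\dots,y_d\ge0$ we conclude that
\[
\E\exp\Big(-\sum_iy_iX_{j,i}\Big)=1-\frac1J\sum_i(t_i-t_{i-1})(1-e^{-y_i})+O(J^{-2})+o(1).
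\]
Multiply over $j$, let $n\to\infty$, and then let $J\to\infty$. This shows that the finite-dimensional distributions of $t\mapsto N_{[1,n]}(E_n(t))$ converge to those of $t\mapsto\#\{j:\Gamma_j\le t\}$.

Finally, $N_{[1,n]}(E_n(t))\ge j$ implies $n\cN(\lambda_j^n)\le t+o(1)$, and the complementary event implies $n\cN(\lambda_j^n)\ge t-o(1)$. The theorem follows.
\end{proof}

\begin{remark}\label{transfer}
Suppose that $n\cN(E_n)\to t\in(0,\infty]$. By Theorem \ref{thmP} and monotonicity, the events $\{\lambda_j^n>E_n\}$ and $\{n\cN(\lambda_j^n)<t\}$ differ by an event of vanishing probability. In particular $\Pp(\lambda_1^n>2)\to1$, since the proof of Lemma \ref{large} gives $n\cN(2)\to\infty$.
\end{remark}

\section{Tail estimates of the density of states}

In this section we prove Proposition \ref{propIDS}. By continuity of $\cN$ we may assume that $E=2\cosh\kappa$ is regular. Constants may depend on $t$. We have
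\[
h=\kappa(1+O(\kappa^2))=n^{-2\alpha/3+o(1)},\qquad R^2\sim\kappa^3/\eps^2\asymp\log n .
\]
Let $b_n=2\kappa_n/\eps\sim((3-2\alpha)\sigma^{-1}n^\alpha\log n)^{1/3}$. Then $2/\eta\sim tb_n$, and the hypothesis $U\to u$ gives
\begin{equation}\label{tail}
n\Pp(\fa>yb_n)\to u_*y^{-3/\alpha}\qquad\text{for every }y>0.
\end{equation}
Since $3/\alpha>2$, we can fix $q\in(2,3)$ with $\E\fa_+^q<\infty$.

We use the coordinate $z_k=Rx_k$. With $\hat z=Rf(z/R)$, the chain becomes
\[
z_{k+1}=\hat z_k-\sqrt h\,\fa(k+1),\qquad \hat z-z=\frac{h\beta(z)}{1+hz/R},\qquad\beta(z):=R-\frac{z^2}R .
\]

\subsection{Two test functions}\label{sec:test}

Let $Z=(\fa^*)_-$. By \eqref{vdef} and \eqref{star}, $v(\theta)=\E e^{-\theta Z}$. So $\theta v(\theta)$ has the continuous derivative $\E[(1-\theta Z)e^{-\theta Z}]$ on $[0,\infty)$, which equals $1$ at $0$. Thus $\Theta$ is well defined and $C^1$ near $0$, with $\Theta'(0)=1$ and $\Theta(s)\ge s$. Since $\kappa^2/\eps\to0$, we obtain
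\begin{equation}\label{Sasym}
S_n(\kappa)=(1+o(1))\frac{8\kappa^3}{3\eps^2},\qquad S_n'(\kappa)=(1+o(1))\frac{8\kappa^2}{\eps^2},
\end{equation}
uniformly for $\kappa/\kappa_n$ in compact subsets of $(0,\infty)$. Write $S=S_n(\kappa)$, so that $e^{-S}\le n^{-c}$.

Put $Y=\sqrt hZ$ and $\phi(p)=p\,\E e^{-p_+Y}$. As $\sqrt hR\to0$, we have $\phi'=1+o(1)$ uniformly on $(-\infty,3R]$. Define
\[
p_0(z)=\begin{cases}h^{-1/2}\,\Theta\big(2\sqrt h\,\beta(z)\big),&|z|\le R,\\ 4(z+R),&z<-R.\end{cases}
\]
On $[-R,R]$ we have $\phi(p_0)=2\beta$ and $2\beta\le p_0\le(2+o(1))\beta$. The function $p_0$ vanishes at $\pm R$ and has Lipschitz constant $4+o(1)$.

The error of our ansatz will be bounded by
\[
\omega(z)=\E\frac{\bar Y}{(1+d(z)\bar Y)^2}+\frac1{R\,d(z)^2},\qquad \bar Y=\min(Y,1),\quad d(z)=1+\big|R-|z|\big| .
\]
By dominated convergence, the supremum and the Lipschitz constant of $\omega$ tend to $0$, and
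\begin{equation}\label{omega}
\int_{-R}^R\omega\le2\,\E\frac{R\bar Y}{1+R\bar Y}+\frac2R\to0 .
\end{equation}

Fix $K\ge2$. Until the last step of the proof, constants may depend on $K$. Let $M$ be a constant to be chosen, and let $p$ be either of the two functions $p^\pm=p_0\pm M\omega$ on $(-\infty,R]$. For large $n$,
\begin{equation}\label{pbounds}
p\text{ is $5$-Lipschitz},\qquad |p|\le5d,\qquad p\le3R,\qquad p\ge2d-C\ \text{ on }[-R-K-1,R],
\end{equation}
with $C$ independent of $M$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. Define, for $z\in\R$,
\[
\Phi(z)=\int_{-R}^{\min(z,R)}p,\qquad G(z)=\chi(z-R)e^{-\Phi(z)},\qquad F(z)=\int_z^\infty G,
\]
and $F(\infty)=0$. We write $F^\pm$ when the sign matters.

Substituting $z=Rx$ and comparing with \eqref{Sdef} gives $\int_{-R}^Rp_0=(1+O(\kappa^2))S$. Hence, by \eqref{omega},
\begin{equation}\label{PhiR}
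\Phi(R)=S+o(1).
\end{equation}
Next, $G(-R+s)\to e^{-2s^2}$ for each $s$. Also $G(-R+s)\le e^{|s|-2s^2/3}$, because $|p-p_0|\le1$ and $\int_{-R}^{-R+s}2\beta\ge2s^2/3$ for $0\le s\le2R$. Therefore
\begin{equation}\label{Flim}
F(-R+y)\to\int_y^\infty e^{-2s^2}ds\qquad\text{uniformly in }y\in\R .
\end{equation}

\subsection{One step of the chain}

Let $B=\delta R/\sqrt h$, where $\delta\in(0,\frac12)$ is fixed. Then $B\asymp b_n=n^{\alpha/3+o(1)}$. We choose $\delta$ so small that
\begin{equation}\label{delta}
R^3e^{3\delta R^2}B^{2-q}=O(n^{-c}).
\end{equation}
The two ways of crossing correspond to the two functions
\[
\psi(y)=-\tfrac12\chi'(y)e^{2y^2},\qquad
\mathcal J(\zeta)=\E\big[F(\zeta-\sqrt h\,\fa)-F(\zeta-\delta R);\ \fa>B\big].
\]
Put $W(\zeta)=he^{-S}\psi(\zeta-R)+\mathcal J(\zeta)$, and write $W^\pm$ when the sign matters.

\begin{lemma}\label{onestep}
If $M$ is large enough, then uniformly in $z\in(-R-K,\infty]$,
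\begin{align*}
\E F^+(\hat z-\sqrt h\,\fa)-F^+(z)&\ge W^+(\hat z)-o(he^{-S}),\\
\E F^-(\hat z-\sqrt h\,\fa)-F^-(z)&\le W^-(\hat z)+o(he^{-S}).
\end{align*}
\end{lemma}

\begin{proof}
Write $\zeta=\hat z$, so that $-R-K-1\le\zeta\le R/h$.

\emph{Step 1: expansion.} We claim that
\begin{equation}\label{expand}
\E F(\zeta-\sqrt h\,\fa)-F(z)=h\mathcal D(\zeta)+\mathcal J(\zeta)+O(hn^{-c})e^{-\Phi(\zeta)},
\end{equation}
where
\[
\mathcal D(\zeta)=-\beta(\zeta)G(\zeta)-\tfrac12\E G'(\zeta+Y).
\]
We use two consequences of \eqref{pbounds}. First, $|G'|\le CRe^{-\Phi}$ and $|G''|\le CR^2e^{-\Phi}$ almost everywhere on $[-2R,\infty)$. Second, $e^{-\Phi(\zeta-y)}\le e^{3Ry}e^{-\Phi(\zeta)}$ for $y\ge0$.

For $z\le R$ we have $\zeta-z=h\beta(\zeta)+O(h^2R)=O(hR)$, and so
\[
F(\zeta)-F(z)=-h\beta(\zeta)G(\zeta)+O(h^2R^3)e^{-\Phi(\zeta)} .
\]
This also holds for $z\ge R$, since then $\zeta\ge R$ and $F(z)=F(\zeta)=G(\zeta)=0$.

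Let $\xi=\min(\fa,B)$. Then $\E F(\zeta-\sqrt h\,\fa)=\E F(\zeta-\sqrt h\,\xi)+\mathcal J(\zeta)$. Taylor's formula and \eqref{star} give
\begin{align*}
\E F(\zeta-\sqrt h\,\xi)-F(\zeta)&=\sqrt h\,G(\zeta)\E\xi-h\,\E\Big[\xi^2\int_0^1(1-s)G'(\zeta-s\sqrt h\,\xi)\,ds\Big],\\
-\frac h2\E G'(\zeta+Y)&=-h\,\E\Big[\fa^2\int_0^1(1-s)G'(\zeta+s\sqrt h\,\fa_-)\,ds\Big].
\end{align*}
The two integrands agree on $\{\fa\le0\}$, and $0\le\sqrt h\,\xi\le\delta R$ on $\{\fa>0\}$. So the right sides differ by at most
\[
C\Big(\sqrt h\,|\E\xi|+hR\,\E[\fa_+^2-\xi_+^2]+h^{3/2}R^2e^{3\delta R^2}\E\xi_+^3\Big)e^{-\Phi(\zeta)} .
\]
The three expectations are $O(B^{1-q})$, $O(B^{2-q})$ and $O(B^{3-q})$. Since $\sqrt hB=\delta R$, \eqref{expand} follows from \eqref{delta}.

\emph{Step 2: the case $\zeta\le R-2$.} Here $G(\zeta)=e^{-\Phi(\zeta)}$ and $\psi(\zeta-R)=0$. We claim that for $y\ge0$ and $\bar y=\min(y,1)$,
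\begin{equation}\label{wkb}
\Big|\frac{G'(\zeta+y)}{G(\zeta)}+p(\zeta)e^{-p(\zeta)_+y}\Big|\le\frac{C\bar y}{(1+d(\zeta)\bar y)^2}.
\end{equation}
The proof uses only \eqref{pbounds}, so $C$ does not depend on $M$.

If $y\le1$, the first term equals $-(p(\zeta)+O(y))e^{-p(\zeta)y+O(y^2)}$. Its distance from $-p(\zeta)e^{-p(\zeta)y}$ is at most $Cy(1+d(\zeta)y)e^{-2d(\zeta)y}$, which has the required size. If $p(\zeta)<0$, then $d(\zeta)\le C$, and replacing $p(\zeta)$ by $p(\zeta)_+$ in the exponent costs $O(y)$.

If $y\ge1$, the second term is $O(e^{-d(\zeta)})$. The first term vanishes unless $\zeta+y<R$. In that case we integrate the bound $p\ge2d-C$ over $[\zeta,\zeta+\frac12]$ and over $[\zeta+y-\frac12,\zeta+y]$. In between we use that $(C-2d)_+$ has a bounded integral over $\R$. This gives
\[
\Phi(\zeta+y)-\Phi(\zeta)\ge d(\zeta)+d(\zeta+y)-C .
\]
Since $|G'|\le Cd\,e^{-\Phi}$, the first term is also $O(e^{-d(\zeta)})$. This proves \eqref{wkb}.

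Now take $y=Y$ and average. We have $\phi(p_0)=2\beta$ on $[-R,R]$, while on $[-R-K-1,-R]$ we have $\phi(p_0(\zeta))-2\beta(\zeta)=2(\zeta+R)^2/R=O(\omega(\zeta))$. Hence
\[
\frac{\mathcal D(\zeta)}{G(\zeta)}=\frac{\phi(p^\pm(\zeta))-\phi(p_0(\zeta))}2+O(\omega(\zeta))
=\pm\Big(\frac12+o(1)\Big)M\omega(\zeta)+O(\omega(\zeta)),
\]
with implied constants independent of $M$. Since $\omega(\zeta)\ge cR^{-3}$, the error term in \eqref{expand} is $o(h\,\omega(\zeta)G(\zeta))$. So for large $M$ the sum of $h\mathcal D(\zeta)$ and this error is nonnegative for $F^+$ and nonpositive for $F^-$, as required.

\emph{Step 3: the case $\zeta>R-2$.} Write $\zeta=R+y$. Uniformly on $[-2,0]$ we have $\beta(R+y)\to-2y$ and $p(R+y)\to-4y$. By \eqref{PhiR}, $e^SG(R+y)$ converges to $\gamma(y)=\chi(y)e^{2y^2}$, together with its derivative, uniformly on $[-2,\infty)$. On this half-line $\gamma'$ is bounded and uniformly continuous. Also $Y\ge0$ and $Y\to0$ almost surely. Therefore
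\[
e^S\mathcal D(R+y)\to2y\gamma(y)-\tfrac12\gamma'(y)=\psi(y)\qquad\text{uniformly in }y\ge-2 .
\]
As $e^{-\Phi(\zeta)}=O(e^{-S})$ in this case, the lemma follows from \eqref{expand}.
\end{proof}

\subsection{Completing the proof of Proposition \ref{propIDS}}

Put
\[
\Lambda=\frac h\pi e^{-S}+\frac{u_*t^{-3/\alpha}}n,\qquad \nu=he^{-S}+\frac1n .
\]
We must show that $\cN(E)=\Lambda+o(\nu)$. Note that $\nu h^{-1}\log n\to0$, and in particular $\nu m_0\to0$.

Choose $c>0$ with $\Pp(\fa>c)>0$. Since $E-2=o(\eps)$, a long enough run of values $\fa(\ell)>c$ creates an eigenvalue above $E$. Hence $\E\tau<\infty$ for each large $n$. Let
\[
\tau_K=\min\{k:z_k\le-R-K\}\le\tau .
\]

\emph{The mean of $\tau_K$.} Write $I=\sqrt{\pi/2}=\int_\R e^{-2s^2}ds$ and $I_K=\int_{-K}^\infty e^{-2s^2}ds$. By \eqref{tail} and \eqref{Flim}, $0\le\mathcal J\le C/n$ and $0\le W\le C\nu$. By Proposition \ref{relax}(3), uniformly in the starting point,
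\[
\E\psi(\hat z_{2m_0}-R)\to\frac1I\int\psi(y)e^{-2y^2}dy=\frac1{2I}=\frac I\pi .
\]
Now let $|\zeta-R|\le\sqrt R$ and fix a small $\delta'>0$. By \eqref{Flim}, $F(\zeta-\delta R)\to0$. Moreover $F(\zeta-\sqrt h\,\fa)$ tends uniformly to $I$ on $\{\eta\fa>2+\delta'\}$ and to $0$ on $\{\eta\fa<2-\delta'\}$. Using \eqref{tail} and letting $\delta'\to0$, we get $n\mathcal J(\zeta)\to Iu_*t^{-3/\alpha}$ uniformly in such $\zeta$. Consequently
\[
\E W(\hat z_{2m_0})=I\Lambda+o(\nu)\qquad\text{uniformly in the starting point.}
\]
Shifting the summation index by $2m_0$ and using the Markov property at each time $k$, we find
\[
\E\sum_{k<\tau_K}W(\hat z_k)=\E\sum_{k<\tau_K}W(\hat z_{k+2m_0})+O(\nu m_0)=(I\Lambda+o(\nu))\,\E\tau_K+o(1).
\]
We now sum the inequalities of Lemma \ref{onestep} along the chain up to time $\tau_K$. This is allowed because $F$ is bounded and $\E\tau_K<\infty$. We have $F(z_0)=0$, and $I_K-o(1)\le F(z_{\tau_K})\le I+o(1)$ by \eqref{Flim}. So
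\[
(I\Lambda-o(\nu))\,\E\tau_K\le I+o(1),\qquad (I\Lambda+o(\nu))\,\E\tau_K\ge I_K-o(1).
\]
Since $\Lambda=O(\nu)$, this gives
\begin{equation}\label{tauK}
\Lambda-o(\nu)\le\frac1{\E\tau_K}\le\frac I{I_K}\Lambda+o(\nu).
\end{equation}

\emph{From $\tau_K$ to $\tau$.} Start the chain in $(-R/h,-R-K]$ and put $D_k=-R-z_k$. By \eqref{fixed}, $D_{k+1}\ge(1+h)D_k+\sqrt h\,\fa(k+1)$ as long as $D_k\ge0$ and no explosion has occurred. The series $\sum_{i\ge1}(1+h)^{-i}\sqrt h\,\fa(i)$ has variance at most $1/2$. By Kolmogorov's inequality, its partial sums all lie in $[-K/2,K/2]$ with probability at least $1-2/K^2$. On this event $D_k\ge(1+h)^kK/2$ until explosion, so the chain explodes within $m_1=O(h^{-1}\log n)$ steps.

If the chain has not exploded by then, the remaining time is stochastically at most $\tau$, by monotonicity. Hence
\[
\E\tau_K\le\E\tau\le\E\tau_K+m_1+2K^{-2}\,\E\tau .
\]
By \eqref{tauK}, $m_1+1=o(\E\tau_K)$. Lemma \ref{count}(3) now yields
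\[
(1-2K^{-2})\Lambda-o(\nu)\le\cN(E)\le(I/I_K)\Lambda+o(\nu).
\]
Since $K$ is arbitrary, Proposition \ref{propIDS} follows.\qed

\section{Fluctuations of the top eigenvalues}

In this section we prove Theorems \ref{thmG}, \ref{thmU} and \ref{thmC}. For $E=2\cosh\kappa$ let
\[
\Psi_n(E)=\log(n\kappa/\pi)-S_n(\kappa).
\]
If $\kappa/\kappa_n\to t\in(0,\infty)$, then \eqref{consts} and \eqref{Sasym} give
\begin{equation}\label{Psi}
\Psi_n(E)=(1-t^3+o(1))\log L_n,\qquad \Psi_n'(E)=-\frac{t+o(1)}{s_n}.
\end{equation}

\subsection{The limit laws}\label{sec:lim}

\begin{proof}[Proof of Theorem \ref{thmC}]
By Proposition \ref{propIDS} and \eqref{Psi}, $n\cN(2+y\kappa_n^2)$ tends to $\infty$ for $0<y<1$ and to $u_*y^{-3/(2\alpha)}$ for $y>1$. Now apply Theorem \ref{thmP} and Remark \ref{transfer}.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) in Theorem \ref{thmG}]
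By \eqref{Psi}, $\Psi_n$ has a zero $c_n$ with $c_n-2\sim\kappa_n^2$, and $\Psi_n(c_n+ys_n)\to-y$ for every $y\in\R$. Under \eqref{R}, Proposition \ref{propIDS} with $u=0$ gives $n\cN(c_n+ys_n)\to e^{-y}$. Theorem \ref{thmP} and Remark \ref{transfer} then give (b). Clearly (b) implies (c).

Assume (c). The Gumbel law has full support and $\Pp(\lambda_1^n>2)\to1$, so $(c_n'-2)/s_n'\to\infty$. Thus (d) holds with $e_n=c_n'-2$.
\end{proof}

\subsection{Necessity of the right tail condition}

\begin{proof}[Proof of (d)$\Rightarrow$(a) in Theorem \ref{thmG}]
Write $T(x)=\Pp(\fa>x)$. Suppose that (d) holds and that $\limsup U>0$. Then there is a sequence of values $x\to\infty$ along which $U(x)\ge c$ and $\sup_{e\le y\le x}U(y)\le CU(x)$. Indeed, if $U$ is bounded, any sequence with $U(x)\ge c$ will do. Otherwise, take points where $U$ is at least half of its supremum over $[e,j]$, and let $j\to\infty$. All limits below are along this sequence.

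Fix $\delta\in(0,1)$, and put
\[
n=\lfloor\delta^{3/\alpha}/T(x)\rfloor,\qquad x'=\delta x .
\]
From $U(x)\ge c$ we get $n^\alpha\log x\le Cx'^3$ and $\log n\le C\log x$. From $T(x)\le x^{-2}$ we get $\log x=O(\log n)$. So for large $x$, with constants independent of $\delta$,
\begin{equation}\label{peak}
\eps x'^3\ge c\log n,\qquad nT(y)\le C(x'/y)^{3/\alpha}\quad\text{for }e\le y\le x .
\end{equation}
In particular $\eps x'\ge\eps^{2/3}$. Let $Q_n=\sqrt{e_n(e_n+4)}$. By (d), $((\lambda_1^n)^2-4)/Q_n^2\to1$ in probability. We derive two incompatible bounds on $Q_n$.

\emph{Lower bound.} Choose a regular energy $2\cosh\kappa$ with $3\le\eta x\le4$. Then $h\ge c\min(1,\eps x)\ge cn^{-2\alpha/3}$ and $R^2\asymp hx^2$. So $R\to\infty$ by \eqref{peak}, and $m_0=o(n)$. By Lemma \ref{count}(1), each of the events
\[
\{\fa(k)>x,\ w_{k-1}+\tilde w_{n-k}\le3\},\qquad 2m_0<k\le n-2m_0,
\]
implies $\lambda_1^n>2\cosh\kappa$. By independence and Proposition \ref{relax}(2), each has probability $(1-o(1))T(x)$. Any two of them intersect with probability at most $T(x)^2$. Bonferroni's inequality gives
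\[
\liminf\Pp(\lambda_1^n>2\cosh\kappa)\ge\delta^{3/\alpha}-\tfrac12\delta^{6/\alpha}>0 .
\]
Hence
\begin{equation}\label{Qlow}
Q_n\ge(2-o(1))\sinh\kappa\ge(\tfrac12-o(1))\,\eps x .
\end{equation}

\emph{Upper bound.} Now choose $\kappa$ so that $\eta=1/(Mx')$, where $M\ge1$ is a constant. Then $h\ge\frac12\min(1,M\eps x')\ge cn^{-2\alpha/3}$. If $x_1,\dots,x_n\ge0$, then all the $r_k$ are positive, and so $\lambda_1^n<2\cosh\kappa$. This does not need regularity of the energy.

Otherwise let $k\le n$ be the first time with $x_k<0$, and let $j<k$ be the last earlier time with $x_j\ge\frac34$. By \eqref{fixed}, $1-f(y)\le\frac14$ for $y\ge\frac34$, and $1-f(y)\le1-y-h/4$ for $0\le y\le\frac34$. Summing these inequalities along the path gives
\begin{equation}\label{exc}
\sum_{i=j+1}^k\Big(\eta\fa(i)-\frac h4\Big)>\frac34-\frac h4\ge\frac12 .
\end{equation}

Let $\xi(i)=\min(\fa(i),x')$ and $\theta=4\eta\log n$. For large $x$ we have $e\le1/\theta\le x$. Using $e^y\le1+y+y^2$ for $y\le1$, together with $\E\xi(1)\le0$ and \eqref{peak}, we get
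\[
\E e^{\theta\xi(1)}\le1+\theta^2+e^{\theta x'}T(1/\theta)\le1+\theta^2+Cn^{4/M-1}(\log n)^{3/\alpha}.
\]
If $4/M<1-2\alpha/3$, the last term is $o(h)$. Also, by \eqref{peak},
\[
\frac{\theta^2}{h\log n}\le\frac{32\log n}{M^3\eps x'^3}+o(1)\le\frac C{M^3}+o(1).
\]
So we can fix $M$, independently of $\delta$, such that $\E e^{\theta\xi(1)}\le e^{h\log n}=e^{\theta h/(4\eta)}$ for large $x$. For each $j$, the process
\[
k\mapsto\exp\Big(\frac\theta\eta\sum_{i=j+1}^k\big(\eta\xi(i)-h/4\big)\Big)
\]
is then a supermartingale. By the maximal inequality, \eqref{exc} with $\xi$ in place of $\fa$ holds for some $j<k\le n$ with probability at most $ne^{-\theta/(2\eta)}=1/n$. Thus
\[
\Pp(\lambda_1^n<2\cosh\kappa)\ge(1-T(x'))^n-1/n,
\]
and this is bounded away from zero by \eqref{peak}. Hence
\[
Q_n\le(2+o(1))\sinh\kappa=(2M\delta+o(1))\,\eps x .
\]
For $\delta<1/(4M)$ this contradicts \eqref{Qlow}.
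\end{proof}

\subsection{The left tail and the centering}

\begin{proof}[Proof of Theorem \ref{thmU}]
By Theorem \ref{thmG}, condition \eqref{R} is necessary, so we assume it. Let $c_n$ be the zero of $\Psi_n$ from Section \ref{sec:lim}. By (b), the stated convergence holds if and only if $(c_n-2-\kappa_n^2)/s_n\to0$, and in that case we may replace $c_n$ by $2+\kappa_n^2$ in (b).

Since $\kappa_n^4=o(s_n)$, \eqref{Psi} and the mean value theorem show that this condition is equivalent to $\Psi_n(2\cosh\kappa_n)\to0$. By \eqref{consts}, $\log(n\kappa_n/\pi)=A_n+o(1)$ and $A_n=8\kappa_n^3/(3\eps^2)$. It remains to show that $S_n(\kappa_n)-A_n\to0$ if and only if \eqref{L} holds.

Put $\theta_n=\kappa_n^2/\eps$ and $\theta(x)=\Theta(2\theta_n(1-x^2))$. By the definition of $\Theta$,
\[
S_n(\kappa_n)-A_n=\frac{\kappa_n}\eps\int_{-1}^1\theta(x)\big(1-v(\theta(x))\big)\,dx .
\]
The function $1-v$ is nondecreasing, concave and zero at $0$. Moreover $\theta(x)\le4\theta_n$, and $\theta(x)\ge\theta_n$ for $x^2\le\frac12$. So the right side is comparable to $A_n(1-v(\theta_n))$. By \eqref{star}, $1-v(\theta)\asymp\E[\fa_-^2\min(1,\theta\fa_-)]$, and
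\[
\E[\fa^2;\fa<-1/\theta]\le\E[\fa_-^2\min(1,\theta\fa_-)]\le\sqrt\theta+\E[\fa^2;\fa<-1/\sqrt\theta].
\]
Finally, $A_n\asymp\log n$ and $\log(1/\theta_n)\sim\frac\alpha3\log n$. The upper bound shows that \eqref{L} is sufficient. Conversely, if $S_n(\kappa_n)-A_n\to0$, the lower bound gives \eqref{L} along $x=1/\theta_n$. It then holds for all $x\to\infty$ by monotonicity, since $\log(1/\theta_{n+1})\sim\log(1/\theta_n)$.
\end{proof}

\appendix

\section{Relaxation of the Riccati chain}\label{app}

We prove Proposition \ref{relax}. Recall that $\eta^2=h/R^2$.

\emph{Step 1: leaving the unstable region.} Let $\varsigma=\min\{k\ge0:x_k\notin(-1/h,\frac34)\}$. Then $w_\varsigma\ge\frac34$. We show that $\E\varsigma\le Ch^{-1}\log R$ for every starting point, so that $\Pp(\varsigma>m_0)\to0$ uniformly.

Let $x\in(-1/h,\frac34)$ and $D=x+1$. By \eqref{fixed}, $f(x)+1=\rho D$, where
\[
\rho\ge1+h(2-D)/2\ge\rho_0:=1+h(1+|D|)/22 .
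\]
Since $h|D|\le2$, we have $\rho_0\le2$. Hence
\begin{equation}\label{arctan}
\arctan(\rho|D|)-\arctan|D|\ge\frac{(\rho_0-1)|D|}{1+4D^2}\ge ch\arctan|D| .
\end{equation}
For a constant $M\ge1$ put
\[
\ell(x)=\frac RM\arctan(x+1),\qquad V(x)=g(\ell(x)),\qquad g(y)=\log(1+y^2).
\]
By \eqref{arctan}, $V(f(x))\ge V(x)$. If $|\ell(f(x))|\ge\frac1{10}$, it gives $V(f(x))\ge V(x)+c_1h$ with an absolute constant $c_1>0$.

We have $|g'|\le1$ and $g''\ge-\frac14$ everywhere, and $g''\ge\frac32$ on $[-\frac15,\frac15]$. So when $R/M$ is large, $V''\ge-\frac12(R/M)^2$ everywhere, and $V''\ge(R/M)^2$ wherever $|\ell|\le\frac15$. For real $w$,
\[
\E V(w-\eta\fa)-V(w)=\frac h{2R^2}\E V''(w-\eta\fa^*),\qquad |\ell(w-\eta\fa^*)-\ell(w)|\le\frac{|\fa^*|}M .
\]
Fix $M$ so that $\Pp(|\fa^*|>M/10)\le\frac13$ and $1/(2M^2)\le c_1$. Then $\E V(w-\eta\fa)-V(w)$ is always at least $-h/(4M^2)$, and it is at least $h/(4M^2)$ if $|\ell(w)|\le\frac1{10}$. In both cases,
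\[
\E V(f(x)-\eta\fa)-V(x)\ge\frac h{4M^2}.
\]
Since $0\le V\le C\log R$, optional stopping gives the bound on $\E\varsigma$.

\emph{Step 2: staying above $\frac12$.} Suppose that $w_j\ge\frac34$ at a stopping time $j$. We always have
\[
(1-x_{l+1})_+\le\big((1-w_l)_++\eta\fa(l+1)\big)_+ ,
\]
and $(1-w_l)_+\le(1-x_l)_+$ if $x_l\ge0$. Suppose that $\eta\sum_{i\in I}\fa(i)\le\frac14$ for all intervals $I\subset(j,j+2m_0]$. Then by induction $x_l\ge\frac12$ and $w_l\ge\frac12$ for $j<l\le j+2m_0$. By Kolmogorov's inequality, the supposition fails with probability at most
\[
C\eta^2m_0\le C(\log R)^2/R^2\to0 .
\]

This proves (1). For $k\le m_0$ we apply Step 2 with $j=0$, since $w_0=1/h$. For $k>m_0$ we apply Step 1 from time $k-m_0$, and then Step 2.

\emph{Step 3: forgetting the starting point.} By the Markov property it suffices to prove (2) and (3) for $k=2m_0$. Let $(x_l',w_l')_{l\ge m_0}$ be the chain with the same noise and $x'_{m_0}=w'_{m_0}=1$. By Steps 1 and 2, with probability tending to one, $x_l\ge\frac12$ and $x_l'\ge\frac12$ for $m_0<l\le2m_0$. On this event the distances $\Delta_l=|w_l-w_l'|=|x_{l+1}-x'_{l+1}|$ satisfy
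\[
\Delta_{l+1}=\frac{(1-h^2)\Delta_l}{(1+hx_{l+1})(1+hx'_{l+1})}\le\frac{\Delta_l}{(1+h\Delta_l)(1+h/2)},
\]
with the limiting interpretation if $\Delta_l=\infty$. Thus $1/\Delta_{l+1}\ge(1+h/2)(1/\Delta_l+h)$, and
\[
1/\Delta_{2m_0}\ge2\big((1+h/2)^{m_0}-1\big)\ge2\big(e^{(\log R)^2/4}-1\big).
\]
So $R\Delta_{2m_0}\to0$ in probability, and we may replace $w$ by $w'$.

\emph{Step 4: linearization.} Put $y_l=R(x'_{m_0+l}-1)$ and $\rho_l=(1-h)/(1+hx'_{m_0+l})$. By \eqref{fixed},
\[
y_0=0,\qquad R(w'_{m_0+l}-1)=\rho_ly_l,\qquad y_{l+1}=\rho_ly_l-\sqrt h\,\fa(m_0+l+1).
\]
Let $\Omega_l$ be the event that $x'_{m_0},\dots,x'_{m_0+l}\ge0$. By Step 2, $\Pp(\Omega_{m_0})\to1$. On $\Omega_l$ we have $0<\rho_l\le1-h$, and so
\[
\E[y_{l+1}^2;\Omega_{l+1}]\le(1-h)\,\E[y_l^2;\Omega_l]+h .
\]
By induction $\E[y_l^2;\Omega_l]\le1$. This proves (2).

Now let $h\to0$. On $\Omega_l$ we have $|\rho_l-(1-2h)|\le Ch(h+|y_l|/R)$. Solving the recursion and using the second moment bound, we get
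\[
\E\Big[\Big|y_{m_0}+\sqrt h\sum_{l=1}^{m_0}(1-2h)^{m_0-l}\fa(m_0+l)\Big|;\ \Omega_{m_0}\Big]\le C\Big(h+\frac1R\Big).
\]
The weights $\sqrt h(1-2h)^{m_0-l}$ tend to zero uniformly, and the sum of their squares tends to $\frac14$. Also $\rho_{m_0}\to1$ in probability. Lindeberg's theorem now gives (3).\qed

\end{document}
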